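# A Short Convergence Proof for Stochastic Approximation of Optimal Base-Stock Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2008) proved that a stochastic approximation method with biased step directions finds optimal base-stock levels in the multi-period newsvendor problem. We give a short proof of their theorem. The bias is controlled by one inequality, which holds because a nondecreasing function commutes with a maximum. The base-stock levels are then treated one at a time along a fixed sample path. The proof allows random step sizes, unconstrained iterates and nonunique optimal levels. It needs the demand distribution functions to be continuous, but not Lipschitz continuous. We also cover lost sales and purchasing under price uncertainty.

## 1 INTRODUCTION

A base-stock policy is described by one number per time period, so it is natural to tune these numbers from demand samples. The total expected cost is not convex in them, and stochastic gradient descent may stall at a poor policy. Kunnumkal and Topaloglu (2008), hereafter KT, avoid this difficulty with step directions that imitate the Bellman equations. Their main theorem says that, with probability 1 (w.p.1), the resulting levels satisfy the optimality conditions in the limit and the cost of the policy tends to the optimal cost. These are their Propositions 5 and 9. All our references to KT follow their manuscript of May 18, 2007.

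In this paper, we give a simpler proof of this theorem. The idea is visible with two time periods. Let $f_1$ and $f_2$ be the convex functions whose minimizers are the optimal levels. Write $\dot f$ for a derivative, $x\vee y=\max\{x,y\}$ and $[x]^+=x\vee 0$. At the levels $(r_1,r_2)$, the mean step direction for $r_2$ is $\dot f_2(r_2)$. The one for $r_1$ is

$$\dot f_1(r_1)+\mathbb E\big\{\dot f_2(X\vee r_2)-\dot f_2(X)\vee 0\big\},$$

where $X$ is $r_1$ minus the first demand. Since $\dot f_2(X\vee r_2)=\dot f_2(X)\vee\dot f_2(r_2)$, the bias is at most $|\dot f_2(r_2)|$, wherever $r_1$ may be. It therefore vanishes as the second level becomes optimal. On the real line, a vanishing bias is harmless. Above any point where $\dot f_1$ is positive, the first level eventually drifts downward, and the noise left in late iterations is too small to carry it far upward.

KT instead track the decrease of the objective values, which leads them to show that the squared bias is summable against the step sizes. Their proof uses Lipschitz estimates, a monotonicity lemma, a four-case error bound, a simultaneous induction on five statements and an upcrossing argument. We need none of these steps. Two short lemmas replace them, and the only result we quote beyond elementary integration is that a martingale with uniformly bounded second moments converges w.p.1.

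Section 2 discusses earlier work. Section 3 contains the complete proof of the main theorem. Sections 4 and 5 treat the other two models of KT.

## 2 RELEVANT LITERATURE

The models, algorithms and convergence theorem are due to KT. So are two inequalities that we prove again by shorter arguments. Our Lemma 1 is a form of their statement (A.4), and the cost bound in our Proposition 4 appears in the proof of their Proposition 9. The dynamic programming facts that we use are standard; see Zipkin (2000).

Our treatment of the noise is classical. Blum (1954) analyzes the recursion of Robbins and Monro (1951) by showing that the weighted noise series converges and then arguing along a sample path. Derman and Sacks (1959) give a related argument. Lemma 2 is a version of this technique, and we claim no novelty for it. Establishing convergence one coordinate at a time also has precedent, in the work of van Ryzin and McGill (2000) on airline protection levels as well as in KT. Our contribution is the direct derivation of the bias bound and the observation that this bound and the sample path technique suffice for the whole theorem.

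The closest later work that we know is by Huh and Rusmevichientong (2014). They quantify the bias of gradient estimates in sequentially convex problems, including inventory control, and bound the average expected cost of a gradient method. Levi, Roundy and Shmoys (2007), Cheung and Simchi-Levi (2019) and Han, Fan, Zhang and Zhou (2026) propagate derivative errors through the Bellman equations to analyze policies computed from a set of samples. Bhandari and Russo (2019) and Chen, Hu and Zhao (2024) give conditions under which stationary points of the expected cost of a base-stock policy are globally optimal. Those two papers concern the true gradient of the cost, which differs from the step direction studied here.

## 3 MULTI-PERIOD NEWSVENDOR PROBLEM WITH BACKLOGGED DEMANDS

The demands $d_1,\dots,d_\tau$ are independent and integrable, and have continuous distribution functions. The unit ordering, holding and backlogging costs are $c$, $h$ and $b$, with $b>c\ge 0$ and $h\ge 0$. Orders arrive immediately. The optimal cost $v_t(x)$ from inventory position $x$ at time period $t$ is given by $v_{\tau+1}=0$ and

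$$
\begin{aligned}
f_t(y)&=cy+\mathbb E\{h[y-d_t]^++b[d_t-y]^++v_{t+1}(y-d_t)\},\\
v_t(x)&=\inf_{y\ge x}f_t(y)-cx.
\end{aligned}\tag{1}
$$

Let $f_t^*=\inf_y f_t(y)$. Each $f_t$ is convex, continuously differentiable and bounded below, and

$$
\begin{aligned}
\dot f_t(x)&=c+\mathbb E\{h\mathbf 1(d_t<x)-b\mathbf 1(d_t\ge x)+\dot v_{t+1}(x-d_t)\},\\
\dot v_t(x)&=[\dot f_t(x)]^+-c.
\end{aligned}\tag{2}
$$

To verify these standard facts, suppose that $v_{t+1}$ is nonnegative and convex with a bounded continuous derivative. Dominated convergence gives the first formula and shows that $\dot f_t$ is bounded, continuous and nondecreasing. Also, $f_t(y)\ge cy+c\,\mathbb E\{d_t-y\}=c\,\mathbb E\{d_t\}$. The infimum in (1) equals $f_t(x)$ where $\dot f_t(x)\ge0$ and equals $f_t^*$ where $\dot f_t(x)\le 0$, which gives the second formula. Since $f_t(y)\ge cy$, we also have $v_t\ge0$. Thus $v_t$ inherits the properties assumed of $v_{t+1}$.

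At iteration $k$, the method has levels $r_1^k,\dots,r_\tau^k$ and draws demands $d_1^k,\dots,d_\tau^k$. Its step directions are defined by $\xi_{\tau+1}^k=0$ and

$$
\begin{aligned}
s_t^k(x)&=c+h\mathbf 1(d_t^k<x)-b\mathbf 1(d_t^k\ge x)+\xi_{t+1}^k(x-d_t^k),\\
\xi_t^k(x)&=s_t^k(x\vee r_t^k)-c.
\end{aligned}\tag{3}
$$

These are equations (11) and (12) of KT with the demand arguments suppressed. Unrolling them shows that $|s_t^k(x)|\le c+\tau(h+b)$.

**Algorithm 1**

**Step 1.** Choose any real numbers $r_1^1,\dots,r_\tau^1$.

**Step 2.** For $k=1,2,\dots$, draw the demands and set $r_t^{k+1}=r_t^k-\alpha^k s_t^k(r_t^k)$ for every $t$.

Let $\mathcal F_k$ be generated by the initial levels and the demands drawn before iteration $k$. Conditional on $\mathcal F_k$, the vector $(d_1^k,\dots,d_\tau^k)$ has the law of $(d_1,\dots,d_\tau)$. The conditional expectation $\mathbb E_k$ therefore integrates out these demands while holding the current levels fixed. Each step size $\alpha^k$ is $\mathcal F_k$-measurable, and we assume throughout that

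$$\alpha^k\ge 0,\qquad \sum_k\alpha^k=\infty,\qquad \sum_k[\alpha^k]^2<\infty\qquad\text{w.p.1.}\tag{4}$$

### 3.1 PRELIMINARIES

Let $g_t^k(x)=\mathbb E_k\{s_t^k(x)\}$, and let $\|\cdot\|$ be the supremum norm on $\mathbb R$. The first lemma bounds the bias at one time period by the errors at later ones.

**Lemma 1** *For all $t$ and $k$, we have $\|g_t^k-\dot f_t\|\le\sum_{u=t+1}^{\tau}|\dot f_u(r_u^k)|$.*

**Proof** We have $g_\tau^k=\dot f_\tau$. For $t<\tau$, put $X=x-d_t^k$ and $r=r_{t+1}^k$. Given $\mathcal F_k$, the function $s_{t+1}^k$ depends only on demands that are independent of $X$. Hence (2) and (3) give

$$g_t^k(x)-\dot f_t(x)=\mathbb E_k\big\{g_{t+1}^k(X\vee r)-\dot f_{t+1}(X)\vee0\big\}.\tag{5}$$

Since $\dot f_{t+1}$ is nondecreasing, $\dot f_{t+1}(X\vee r)=\dot f_{t+1}(X)\vee\dot f_{t+1}(r)$. This differs from $\dot f_{t+1}(X)\vee 0$ by at most $|\dot f_{t+1}(r)|$. The triangle inequality now yields

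$$\|g_t^k-\dot f_t\|\le\|g_{t+1}^k-\dot f_{t+1}\|+|\dot f_{t+1}(r_{t+1}^k)|,$$

and we iterate this inequality. □

The second lemma concerns a single real sequence.

**Lemma 2** *Let $r^{k+1}=r^k-\alpha^ks^k$, where $s^k$ is $\mathcal F_{k+1}$-measurable and $|s^k|\le M$ for a constant $M$. Put $g^k=\mathbb E_k\{s^k\}$. W.p.1, the following hold simultaneously for all $z\in\mathbb R$ and $\delta>0$.*

*(a) If $g^k\ge\delta$ for all sufficiently large $k$ with $r^k>z$, then $\limsup_k r^k\le z$.*

*(b) If $g^k\le-\delta$ for all sufficiently large $k$ with $r^k<z$, then $\liminf_k r^k\ge z$.*

**Proof** Let $w^k=\alpha^k(s^k-g^k)$, so that $r^{k+1}=r^k-\alpha^kg^k-w^k$. For each positive integer $N$, the partial sums of

$$\sum_k w^k\,\mathbf 1\Big(\sum_{j\le k}[\alpha^j]^2\le N\Big)$$

form a martingale with second moments at most $M^2N$. They converge w.p.1; see Section 12.1 of Williams (1991). On almost every path, all the indicators equal 1 for some $N$, so $\sum_kw^k$ converges. Fix a path on which this series converges and (4) holds.

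Under the hypothesis of (a), we cannot have $r^k>z$ for all large $k$, because summing the recursion would then give $r^k\to-\infty$. Thus the last index $m<n$ with $r^m\le z$ exists for large $n$ and tends to infinity with $n$. For large $n$, we have $g^k>0$ whenever $m<k<n$, so

$$r^n\le z+M\alpha^m-\sum_{k=m}^{n-1}w^k.$$

The right side tends to $z$, which proves (a). Changing signs gives (b). □

### 3.2 CONVERGENCE PROOF

Call $\rho\in[-\infty,\infty]$ an *optimal level* for $f_t$ if $\dot f_t\le0$ to the left of $\rho$ and $\dot f_t\ge0$ to its right. The finite optimal levels are exactly the minimizers of $f_t$.

**Proposition 3** *W.p.1, for every $t$, each limit point in $[-\infty,\infty]$ of the sequence $\{r_t^k\}_k$ generated by Algorithm 1 is an optimal level, and*

$$\lim_{k\to\infty}f_t(r_t^k)=f_t^*,\qquad\lim_{k\to\infty}\dot f_t(r_t^k)=0.$$

**Proof** Fix a path on which Lemma 2 holds for all $\tau$ sequences of levels, with $s^k=s_t^k(r_t^k)$ and $g^k=g_t^k(r_t^k)$. Assume the result for the time periods after $t$, which is vacuous when $t=\tau$. Lemma 1 then gives $\|g_t^k-\dot f_t\|\to0$.

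Let $\rho$ be a limit point of $\{r_t^k\}_k$. If $\dot f_t(z)=2\delta>0$, then for all large $k$ with $r_t^k>z$,

$$g_t^k(r_t^k)\ge\dot f_t(r_t^k)-\delta\ge\delta.$$

Lemma 2(a) gives $\rho\le z$. Likewise, $\dot f_t(z)<0$ implies $\rho\ge z$ by Lemma 2(b). Hence $\rho$ is an optimal level.

It follows that $f_t(x)\to f_t^*$ as $x\to\rho$. We also have $\dot f_t(x)\to0$. For finite $\rho$, this is by continuity. For infinite $\rho$, a nonzero limit of the monotone function $\dot f_t$ would make $f_t$ unbounded below. Every subsequence of $\{r_t^k\}_k$ has a further subsequence tending to some such $\rho$, so both limits hold along the whole sequence. □

If $c+h>0$, then $f_t$ tends to infinity in both directions. In that case the iterates are bounded and approach the set of minimizers, and they converge when the minimizer is unique. Allowing infinite levels also covers $c=h=0$, where a minimizer need not exist.

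We now turn to the cost of the policy. Let $V_t^k(x)$ be the expected cost of using the levels $r_t^k,\dots,r_\tau^k$ from inventory position $x$ at time period $t$, with $V_{\tau+1}^k=0$.

**Proposition 4** *For all $x$, $t$ and $k$, we have*

$$0\le V_t^k(x)-v_t(x)\le\sum_{u=t}^{\tau}[f_u(r_u^k)-f_u^*].$$

*Consequently, $\|V_1^k-v_1\|\to0$ w.p.1.*

**Proof** The policy orders up to $y=x\vee r_t^k$, so (1) gives

$$V_t^k(x)-v_t(x)=\sup_{z\ge x}\,[f_t(y)-f_t(z)]+\mathbb E_k\{(V_{t+1}^k-v_{t+1})(y-d_t^k)\}.\tag{6}$$

For any $z\ge x$, the point $y$ lies between $r_t^k$ and $z$. By convexity,

$$f_t(y)\le f_t(r_t^k)\vee f_t(z)\le f_t(z)+f_t(r_t^k)-f_t^*.$$

Since $z=y$ is allowed, the supremum in (6) lies between $0$ and $f_t(r_t^k)-f_t^*$. Backward induction gives the bound, and Proposition 3 gives the limit. □

Propositions 3 and 4 contain Propositions 5 and 9 of KT, so the proof of the main theorem is complete.

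## 4 MULTI-PERIOD NEWSVENDOR PROBLEM WITH LOST SALES

When unmet demand is lost, the term $v_{t+1}(y-d_t)$ in (1) becomes $v_{t+1}([y-d_t]^+)$. The algorithm multiplies the term $\xi_{t+1}^k(x-d_t^k)$ in (3) by $\mathbf 1(d_t^k<x)$.

We allow nonnegative costs $c_t,h_t,b_t$ that depend on time, with $b_t\ge c_t\vee c_{t+1}$ and $c_{\tau+1}=0$. This includes the stationary case. It also includes the nonstationary case of KT, since the formula below shows that $b_t\ge c_t$ is necessary for the finite minimizers with which they work.

In the induction following (2), the derivative is now

$$\dot f_t(x)=c_t-b_t+\mathbb E\big\{[h_t+b_t+\dot v_{t+1}(x-d_t)]\,\mathbf 1(d_t<x)\big\}.$$

The expression in square brackets is nondecreasing in $x$, and it is nonnegative because $\dot v_{t+1}\ge-c_{t+1}$. Hence $\dot f_t$ is nondecreasing. The rest of that induction is unchanged and gives $\dot v_t=[\dot f_t]^+-c_t$.

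Identity (5) acquires the factor $\mathbf 1(X>0)$ inside the expectation. This factor lies in $[0,1]$, so Lemma 1 still holds. In (6), the next state becomes $[y-d_t^k]^+$. Propositions 3 and 4 therefore hold with the same proofs. Demand censoring affects only how the step directions are computed, so it needs no separate convergence argument.

## 5 INVENTORY PURCHASING PROBLEM UNDER PRICE UNCERTAINTY

Here stock is bought at positive prices $p_1,\dots,p_\tau$, each with finite support, to meet a final demand $d$. The unit shortage cost is $b\ge0$. The prices and the demand are independent, and $d$ is integrable with a continuous distribution function. The Bellman equations are $v_{\tau+1}(x)=b\,\mathbb E\{[d-x]^+\}$ and

$$f_t(y,p)=py+v_{t+1}(y),\qquad v_t(x)=\mathbb E\Big\{\inf_{y\ge x}f_t(y,p_t)-p_tx\Big\}.$$

As in Section 3, backward induction shows that $v_t$ is nonnegative, convex and continuously differentiable, with

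$$\dot v_t(x)=\mathbb E\{[\dot f_t(x,p_t)]^+-p_t\}.\tag{7}$$

The infimum is finite because $f_t(y,p)\ge py$. The same inequality shows that $+\infty$ is never an optimal level.

The method of KT keeps a level $r_t^k(p)$ for each time period and each possible price. With $\xi_{\tau+1}^k(x)=-b\mathbf 1(d^k\ge x)$ and $\xi_t^k(x)=\xi_{t+1}^k(x\vee r_t^k(p_t^k))$, it sets

$$r_t^{k+1}(p)=r_t^k(p)-\alpha^k\,\mathbf 1(p_t^k=p)\,[p+\xi_{t+1}^k(r_t^k(p))].$$

The sampling and step size assumptions are those of Section 3, with prices included in the samples.

One qualification to the statement in KT is needed, because $f_t(\cdot,p)$ need not have a finite minimizer. If $\tau=2$ and both prices are uniform on $\{1,2\}$, then (7) gives $\dot v_2\ge-3/2$. Thus $\dot f_1(\cdot,2)\ge1/2$, and this derivative cannot tend to zero. The optimal level is $-\infty$, meaning that nothing is bought at that price. The next result covers such cases as well.

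**Proposition 5** *W.p.1, every limit point of every sequence $\{r_t^k(p)\}_k$ is an optimal level for $f_t(\cdot,p)$, and the expected cost of the policy tends to $v_1(x)$ for every initial position $x$. If $f_t(\cdot,p)$ is bounded below, then also $f_t(r_t^k(p),p)\to\inf_yf_t(y,p)$ and $\dot f_t(r_t^k(p),p)\to0$.*

**Proof** For a collection $r$ of levels in $[-\infty,\infty)$, define

$$U_t(x,r)=\mathbb E\{\dot v_{\tau+1}(x\vee r_{t+1}(p_{t+1})\vee\dots\vee r_\tau(p_\tau))\},$$

so that $U_\tau(x,r)=\dot v_{\tau+1}(x)$. This finite sum is nondecreasing in $x$ and continuous in $r$, and $\mathbb E_k\{\xi_{t+1}^k(x)\}=U_t(x,r^k)$. An optimal level $\rho$ for $f_u(\cdot,p)$ satisfies

$$[\dot f_u(x,p)]^+-p=\dot f_u(x\vee\rho,p)-p=\dot v_{u+1}(x\vee\rho).$$

Iterating (7) therefore gives $U_t(x,r)=\dot v_{t+1}(x)$ whenever all levels after time period $t$ are optimal.

Fix a path on which Lemma 2 holds for each of the finitely many sequences. Assume the claim about limit points for the time periods after $t$. Passing to convergent subsequences shows that $p+U_t(z,r^k)\to\dot f_t(z,p)$ for every $z$. The mean step direction for $r_t^k(p)$ is

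$$\mathbb P\{p_t=p\}\,[p+U_t(r_t^k(p),r^k)].$$

By monotonicity of $U_t$, Lemma 2(a) applies when $\dot f_t(z,p)>0$, and Lemma 2(b) applies when $\dot f_t(z,p)<0$. Thus the limit points at time period $t$ are optimal, which completes the induction. When $f_t(\cdot,p)$ is bounded below, the two limits follow as in Proposition 3.

Finally, the cost of the policy with levels $r$ is

$$\mathbb E\Big\{\sum_{t=1}^{\tau}p_t(x_{t+1}-x_t)+v_{\tau+1}(x_{\tau+1})\Big\},$$

where $x_1=x$ and $x_{t+1}=x_t\vee r_t(p_t)$. This is continuous in $r$ and equals $v_1(x)$ at any collection of optimal levels. Passing to convergent subsequences once more gives the convergence of the costs. □

## 6 CONCLUSIONS

The convergence theorem of KT rests on two facts. The bias at each time period vanishes as the later levels become optimal, and a scalar recursion with monotone drift tolerates a vanishing bias. Since the speed at which the bias vanishes plays no role, the proof needs neither summability estimates for the bias nor Lipschitz continuous derivatives. Like the original argument, it gives no rate of convergence.
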